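\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{fullpage,microtype}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Uniform Convergence for Almost All Halfspaces\\ at Every Error Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For halfspaces in $\R^d$ with $d\ge2$, the logarithmic factors in the first-order VC bound are known to be necessary. We show that they are caused by a negligible set of halfspaces. Measure sets of halfspaces by a Gaussian density on the parameters, or by any other positive log-concave density. For every distribution over labeled examples, with probability $1-\delta$, the gap between true error and training error is
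\[
O\bigl(\sqrt{\er_S(h)\Lambda/n}+\Lambda/n\bigr),\qquad \Lambda=d+\ln(1/\delta)+\ln\ln n,
\]
outside a set that takes up at most a $\delta$ fraction of \emph{every} sublevel set of the training error, however small that sublevel set is. Nothing is assumed about noise, margins or the marginal distribution. The $\ln\ln n$ term disappears at a fixed error level and is necessary otherwise. In particular, Gibbs posteriors obey this bound at all temperatures at once, with no divergence term, and empirical risk minimization with random tie-breaking attains the optimal agnostic rate. With $d$ replaced by $d\sqrt{\ln d}$, the results extend to multiclass linear prediction and to arbitrary convex constraints, where ordinary uniform convergence can fail altogether.
\end{abstract}

\section{Introduction}
A halfspace in $\R^d$ is a classifier $h(x)=\sign(w^Tx+b)$, where we take $\sign(0)=1$. Given a distribution $\cD$ over $\R^d\times\{-1,1\}$ and a training set $S\sim\cD^n$, its true error is $\er_\cD(h)=\Pr_{(x,y)\sim\cD}(h(x)\ne y)$, and its training error $\er_S(h)$ is the fraction of $S$ that it misclassifies. A learner chooses $h$ because $\er_S(h)$ is small, and needs to know how far this number can be trusted. The standard answer is the following \emph{first-order} form of the uniform convergence theorem of \citet{VC71}.

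\begin{theorem}[\citealp{LLS01}, as formulated by \citealp{KL26}]\label{thm:vc}
There is a constant $c>0$ such that for any $\cD$, any $0<\delta<1/2$ and any $n\ge c(d+\ln(1/\delta))$, with probability at least $1-\delta$ every halfspace $h$ satisfies
\[
|\er_\cD(h)-\er_S(h)|\le c\left(\sqrt{\frac{\er_S(h)\bigl(d\ln(e/\er_S(h))+\ln(1/\delta)\bigr)}{n}}+\frac{d\ln(n/d)+\ln(1/\delta)}{n}\right).
\]
\end{theorem}

The two logarithms that multiply $d$ do not appear in the lower bounds for learning \citep{DGL96}. \citet{KL26} asked whether halfspaces really incur them, and found that they do for every $d\ge2$. They also found an exception. Homogeneous halfspaces ($b=0$) in the plane need neither logarithm at a single error level. Covering all levels at once then costs an additive $\ln\ln n$ next to $\ln(1/\delta)$, and this cost cannot be avoided.

The halfspaces in their lower bounds are tailored to the sample: they err exactly on points that happened to be drawn too rarely. This leaves open whether the logarithms are a feature of halfspaces that fit the data well, or only of a few contrived ones. Counting among all halfspaces does not settle the matter, since Bernstein's inequality and Fubini's theorem already show that most of them generalize. The count has to be taken among the halfspaces \emph{with small training error}. That set depends on the sample, favors overfitting by its very definition, and may have arbitrarily small volume.

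We show that, counted in this way, the planar behavior is the rule in every dimension.

\subsection{Our Contributions}
Identify a halfspace with its parameter $(w,b)\in\R^{d+1}$. Throughout, $\pi$ is a probability measure on the parameters that has an everywhere positive log-concave density and does not depend on $S$. The main example is the standard Gaussian, which amounts to surface measure on the sphere. We use $\pi$ only to measure sets of halfspaces, and assume no relation between $\pi$ and $\cD$.

Call a set $B$ of halfspaces \emph{$\delta$-negligible} for $S$ if
\[
\pi\bigl(B\cap\{h:\er_S(h)\le s\}\bigr)\ \le\ \delta\cdot\pi\bigl(\{h:\er_S(h)\le s\}\bigr)\qquad\text{for every }s.
\]
Such a set contains at most a $\delta$ fraction of the empirical risk minimizers, at most a $\delta$ fraction of the halfspaces within one mistake of the minimum, and so on. Our main result is the following.

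\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for any $d\ge1$, any $\pi$ as above, any distribution $\cD$ over $\R^d\times\{-1,1\}$, any $n\ge3$ and any $0<\delta<1/2$. Let $\Lambda=d+\ln(1/\delta)+\ln\ln n$. With probability at least $1-\delta$ over $S\sim\cD^n$, every halfspace $h$ outside a $\delta$-negligible set satisfies
\[
|\er_\cD(h)-\er_S(h)|\le c\left(\sqrt{\frac{\er_S(h)\,\Lambda}{n}}+\frac{\Lambda}{n}\right).
\]
\end{theorem}

Taking $\delta=e^{-d}$ makes the exceptional fraction exponentially small at the price of a constant factor. By the lower bounds of \citet{KL26}, the exceptional set cannot be taken empty when $d\ge2$. As in the plane, the iterated logarithm is absent if the error level is fixed in advance.

\begin{theorem}\label{thm:level}
There is a constant $c>0$ such that for any $d,\pi,\cD,n,\delta$ as above and any $t\ge0$, with probability at least $1-\delta$ over $S\sim\cD^n$, every halfspace $h$ with $\er_S(h)\le t$ outside a $\delta$-negligible set satisfies
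\[
|\er_\cD(h)-\er_S(h)|\le c\left(\sqrt{\frac{t\,(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}\right).
\]
\end{theorem}

One might hope that discarding a negligible set would also dispose of the $\ln\ln n$ in Theorem~\ref{thm:main}. It does not. Of the three logarithmic terms shown to be necessary by \citet{KL26}, this is the only one that typical halfspaces have to pay.

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and let $\pi$ be the standard Gaussian. There are distributions $\cD_n$, each labeled by a halfspace, such that with probability tending to $1$ as $n\to\infty$, a sample $S\sim\cD_n^n$ has a level $s\ge(\ln n)/n$ with the following property. The halfspaces with
\[
\er_S(h)=s\qquad\text{and}\qquad\er_{\cD_n}(h)-\er_S(h)\ge\sqrt{\frac{s\ln\ln n}{n}}
\]
carry at least half of the mass of $\{h:\er_S(h)\le s\}$.
\end{theorem}

We give two consequences for learning. A \emph{monotone posterior} is a probability measure $Q$ whose density with respect to $\pi$ is a non-increasing function of $\er_S(h)$. The function may be chosen after seeing $S$. Examples are the Gibbs posteriors, with density proportional to $e^{-\beta\er_S(h)}$ for $\beta\ge0$, and the law of the best of any given number of random halfspaces. Write $\er_S(Q)$ and $\er_\cD(Q)$ for the average errors under $Q$.

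\begin{corollary}\label{cor:gibbs}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$, all monotone posteriors $Q$ simultaneously satisfy
\[
|\er_\cD(Q)-\er_S(Q)|\le c\left(\sqrt{\frac{\er_S(Q)\,\Lambda}{n}}+\frac{\Lambda}{n}\right)
\]
for a universal constant $c$.
\end{corollary}

This has the form of a PAC-Bayes bound, with $d$ in place of the divergence $\mathrm{KL}(Q\|\pi)$. That divergence is not bounded by any function of $d$ and $n$.

\begin{corollary}\label{cor:erm}
Let $\hat h$ be drawn from $\pi$ conditioned on minimizing $\er_S$, and let $\tau^\star=\inf_h\er_\cD(h)$. For a universal constant $c$ and any $0<\delta<1/2$, with probability at least $1-\delta$ over $S$ and $\hat h$,
\[
\er_\cD(\hat h)\le\tau^\star+c\left(\sqrt{\frac{\tau^\star(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}\right).
\]
\end{corollary}

This matches the lower bound for arbitrary learners \citep[Chapter 14]{DGL96}. In particular, the dependence on $d$ in Theorem~\ref{thm:level} is optimal.

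Our proof never uses the VC dimension, and so it applies more widely.

\begin{theorem}\label{thm:convex}
Consider any class of hypotheses indexed by $\R^m$, with a jointly measurable $\{0,1\}$-valued loss, such that for each example the parameters that are correct on it form an open convex set. Let $\pi$ have a positive log-concave density on $\R^m$. Then Theorems~\ref{thm:main} and~\ref{thm:level} and Corollaries~\ref{cor:gibbs} and~\ref{cor:erm} hold with $d$ replaced by $m\sqrt{\ln(2m)}$.
\end{theorem}

With ties counted as errors, this covers multiclass predictors $x\mapsto\arg\max_y u^T\Psi(x,y)$ with any finite number of labels. It also covers halfspaces that must be correct on an arbitrary compact set of perturbations of each input. In this generality the negligible set accounts for much more than a logarithm, as a standard example shows. Place distinct points $u_A$ on the unit circle, one for each $n$-element set $A\subset\{1,\dots,2n\}$. Let the parameters correct on example $i$ be a small open neighborhood of the convex hull of $\{0\}\cup\{u_A:i\in A\}$. Then $u_A$ is correct exactly on $A$. Under the uniform distribution, every sample of size $n$ therefore has a consistent hypothesis of true error $1/2$, although $m=2$.

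\paragraph{Idea of the proof.}
At level zero the sublevel set is convex, and the geometric inequality of Section~\ref{sec:geometry} does most of the work. The difficulty lies at positive levels, where the sublevel set is a union of many cells and need not even be connected. We handle it by a dichotomy that holds for every halfspace $h$ and every scale $r$. One possibility is that the halfspaces whose true error is lower than that of $h$ by $r$ outweigh a suitable neighborhood of $h$. Then $h$ has little weight in the sublevel sets that contain these better halfspaces, and an averaged tail bound suffices. Otherwise we call $h$ \emph{$r$-efficient}. The $r$-efficient halfspaces of error at most $\tau$ have an $O(r)$-net of size $(2\tau/r)^{O(d)}$, whereas all halfspaces of error at most $\tau$ may need $(1/r)^{\Omega(d)}$. We chain each halfspace down to the last scale at which it is efficient, and apply the averaged bound to the remaining link.

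\subsection{Related Work}

\paragraph{Optimal PAC learning.}
In the realizable case, \citet{Hanneke16} removed the factor $\ln(n/d)$ by majority voting, and \citet{BHMZ20} showed that the maximum-margin halfspace also avoids it. In the agnostic case, \citet{HLZ24} proved that for some VC classes every proper learner pays the factor $\sqrt{\ln(1/\tau^\star)}$, and gave an improper learner that avoids it unless $\tau^\star$ is very small. \citet{MQZ26} obtained the optimal rate for every $\tau^\star$ and every VC class, again with an improper learner. These upper bounds concern the output of one algorithm. Theorem~\ref{thm:main} is a two-sided statement about the class itself, at all error levels.

\paragraph{Typical hypotheses and PAC-Bayes bounds.}
The contrast between worst-case and typical hypotheses comes from statistical mechanics \citep{SST92,HKST96}, where learning curves are derived for specific distributions. \citet{HKS94} proved an $O(d/n)$ expected error for a random consistent hypothesis when the target is itself drawn from the learner's prior. \citet{TKM21} gave evidence that bad interpolating classifiers are rare, and \citet{CE26} determined the performance of almost all linear interpolators in two specific data models. PAC-Bayes bounds \citep{McAllester99} hold for all distributions, but pay $\ln(1/\pi(\er_S\le s))$ for the sublevel set at $s$. Localized versions \citep{Catoni07} can remove logarithms under further assumptions on the distribution, and \citet{AB07} combine PAC-Bayes bounds with chaining. We know of no earlier bound that gives the rate of Theorem~\ref{thm:main} for all distributions and all levels.

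\paragraph{Sampling arguments in geometry.}
Several of our tools adapt known ideas. Lemma~\ref{lem:flux} is a weighted form of the classical decomposition of a polytope into cones over its facets. Lemma~\ref{lem:weights}(b) is an analogue for volumes of the counting argument of \citet{CS89}. The proof of Lemma~\ref{lem:net} uses a leave-one-out identity like the sampling lemma of \citet{GW01}, and the idea of deriving a packing bound from a leave-one-out bound is due to \citet{Haussler95}. The passage from one error level to all levels follows \citet{KL26}.

\section{Deleting One Constraint}\label{sec:geometry}
The only geometric input to our upper bounds is that few constraints can each cut off a large part of the region allowed by the others. In this section, $\pi$ has a positive log-concave density $f$ on $\R^m$.

We use some standard facts \citep{Prekopa73,LV07}. Log-concavity is preserved by conditioning on a convex set and by surjective affine maps. A log-concave density is bounded and decays exponentially. On the line, it is at most the reciprocal of its standard deviation, and its distribution function is log-concave. We also use that a positive random variable with density at most $M$ has mean at least $\int_0^{1/M}(1-Ms)\,ds=1/(2M)$.

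\begin{lemma}\label{lem:flux}
Let $\ell_1,\dots,\ell_N$ be affine functions whose zero sets are distinct hyperplanes, and suppose that $K=\{u:\ell_i(u)>0\text{ for all }i\}$ is nonempty. Let $U\sim\pi(\cdot\mid K)$, let $\bar u=\E U$, and let $\gamma_i=\lim_{s\downarrow0}\Pr(\ell_i(U)\le s)/s$. Then $\sum_i\gamma_i\,\ell_i(\bar u)\le m$.
\end{lemma}

\begin{proof}
The limits exist because the density of $\ell_i(U)$ is bounded and unimodal. For $0<\eps<1$, let $K_\eps=(1-\eps)K+\eps\bar u\subseteq K$. A change of variables, log-concavity, and two applications of Jensen's inequality give
\begin{align*}
\frac{\pi(K_\eps)}{\pi(K)}
&=(1-\eps)^m\,\E\frac{f((1-\eps)U+\eps\bar u)}{f(U)}
\ge(1-\eps)^m\,\E\left[\left(\frac{f(\bar u)}{f(U)}\right)^{\eps}\right]\\
&\ge(1-\eps)^m e^{\eps(\ln f(\bar u)-\E\ln f(U))}\ge(1-\eps)^m .
\end{align*}
Each event $Z_i=\{\ell_i(U)\le\eps\ell_i(\bar u)\}$ implies $U\notin K_\eps$, so $\Pr(\bigcup_iZ_i)\le m\eps$.

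For $i\ne j$ we have $\Pr(Z_i\cap Z_j)=O(\eps^2)$ as $\eps\to0$. Indeed, if the two hyperplanes are parallel, then the events are disjoint for small $\eps$, and otherwise $(\ell_i(U),\ell_j(U))$ has a bounded density on $\R^2$. Hence $\sum_i\Pr(Z_i)\le m\eps+O(\eps^2)$. Divide by $\eps$ and let $\eps\to0$.
\end{proof}

\begin{lemma}[Deletion inequality]\label{lem:deletion}
Let $C_1,\dots,C_N\subseteq\R^m$ be convex sets whose intersection $K$ has positive mass. Put $K^{-i}=\bigcap_{j\ne i}C_j$ and $p_i=1-\pi(K)/\pi(K^{-i})$.
\begin{itemize}
\item[(a)] If the $C_i$ are halfspaces, then $\sum_ip_i\le2m$.
\item[(b)] In general, $\sum_ip_i\le c\,m\sqrt{\ln(2m)}$ for a universal constant $c$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Boundaries have mass zero, so we may write $C_i=\{\ell_i>0\}$. A halfspace that is listed more than once has $p_i=0$, and discarding its extra copies does not decrease the sum. We may thus assume that the hyperplanes are distinct, and use the notation of Lemma~\ref{lem:flux}.

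Fix $i$ with $p_i>0$. Let $q$ and $G$ be the density and the distribution function of $\ell_i$ under $\pi(\cdot\mid K^{-i})$. Since $G(0)=p_i\in(0,1)$, the density $q$ is positive and continuous at $0$. The density of $\ell_i(U)$ is $q/(1-p_i)$ on $(0,\infty)$, so $\gamma_i=q(0)/(1-p_i)$. As $G$ is log-concave, for almost every $s>0$ we have
\[
q(s)\le\frac{q(s)}{G(s)}\le\frac{q(0)}{G(0)}=\frac{q(0)}{p_i}.
\]
Thus $\ell_i(U)$ has density at most $\gamma_i/p_i$, and its mean satisfies $\ell_i(\bar u)\ge p_i/(2\gamma_i)$. Lemma~\ref{lem:flux} now gives $\sum_ip_i\le2m$.

(b) This part is needed only for Theorem~\ref{thm:convex}. We use the following theorem of \citet{Klartag23}. If $\mu$ has a log-concave density on $\R^m$ and standard deviation at most $\varsigma$ in every direction, then every Borel set $A$ with $\mu(A)\le1/2$ satisfies
\begin{equation}\label{eq:kls}
\mu(A)\le c'\varsigma\sqrt{\ln(2m)}\cdot\liminf_{\eps\downarrow0}\frac{\mu(A^\eps\setminus A)}{\eps},
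\end{equation}
where $A^\eps$ is the Euclidean $\eps$-neighborhood of $A$ and $c'$ is universal.

Up to a null set, each $C_i$ is a decreasing limit of open polyhedra. The numbers $p_i$ are continuous under such limits and under shifts of the defining hyperplanes. So we may assume that $C_i=\{\ell_k>0\text{ for all }k\in I_i\}$, where the $I_i$ are disjoint finite sets and all the hyperplanes are distinct. After an affine change of coordinates, $U\sim\pi(\cdot\mid K)$ has identity covariance. Scale each $\ell_k$ to have a unit gradient. Then $\ell_k(U)$ has density at most $1$, so $\ell_k(\bar u)\ge1/2$, and Lemma~\ref{lem:flux} gives $\sum_k\gamma_k\le2m$.

Fix $i$ with $p_i>0$. Let $K'=K^{-i}\cap\{\ell_k>-a\text{ for all }k\in I_i\}$, let $\mu=\pi(\cdot\mid K')$ and let $A=K'\setminus K$. By continuity we can choose $a>0$ so that $\mu(A)=p_i/2$. Since $\mu(K)\ge1/2$, Chebyshev's inequality shows that the marginal of $\mu$ in any direction gives mass at least $3/8$ to some interval of length $4$. Its density therefore reaches $3/32$, and its standard deviation is at most $11$.

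A point of $K$ within distance $\eps$ of $A$ has $\ell_k\le\eps$ for some $k\in I_i$. So the $\liminf$ in \eqref{eq:kls} is at most $\sum_{k\in I_i}\gamma_k$, and $p_i\le22c'\sqrt{\ln(2m)}\sum_{k\in I_i}\gamma_k$. Summing over $i$ completes the proof.
\end{proof}

\section{Convergence Outside a Negligible Set}\label{sec:upper}
In this section we prove all the upper bounds. We write $z$ for a labeled example and $E(h)$ for the set of examples on which $h$ errs. Define
\begin{align*}
\Delta(h)&=\er_\cD(h)-\er_S(h), & \rho(h,h')&=\cD\bigl(E(h)\,\triangle\,E(h')\bigr),\\
\Phi(t)&=\pi(\{h:\er_\cD(h)<t\}), & \Phi_S(t)&=\pi(\{h:\er_S(h)\le t\}).
\end{align*}
For a finite multiset $T$ of examples, let $v(T)$ be the mass of the hypotheses that are correct on all of $T$. Let $T[h]$ be the part of $T$ on which $h$ is correct. We use only the following two properties, for some number $\kappa\ge2$.
\begin{itemize}
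\item[(P1)] $v(T[h])>0$ for all $T$ and $h$.
\item[(P2)] If $v(T)>0$, then $\sum_{z\in T}\bigl(1-v(T)/v(T-z)\bigr)\le\kappa$.
\end{itemize}

For halfspaces, increasing $b$ slightly puts every example of $T[h]$ strictly on its correct side. This persists in a neighborhood of the new parameter, which gives (P1). The parameters that are correct on one example form a halfspace of $\R^{d+1}$, so Lemma~\ref{lem:deletion}(a) gives (P2) with $\kappa=2(d+1)$.

In the setting of Theorem~\ref{thm:convex}, openness gives (P1), and Lemma~\ref{lem:deletion}(b) gives (P2) with $\kappa=O(m\sqrt{\ln(2m)})$. That theorem therefore needs no separate proof.

\subsection{Inverse Volumes}
Let $T_\lambda$ consist of a Poisson$(\lambda)$ number of independent draws from $\cD$. This is a Poisson process of intensity $\lambda\cD$, and we use the basic properties of such processes freely \citep{LP17}. Define
\[
g_\lambda(h)=\E\left[\frac1{v(T_\lambda[h])}\right]\in[1,\infty].
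\]
Informally, $1/g_\lambda(h)$ is the volume of the hypotheses that a sample of size $\lambda$ cannot show to be worse than $h$ anywhere. The function $g_\lambda$ does not depend on $S$.

\begin{lemma}\label{lem:weights}
The following hold.
\begin{itemize}
\item[(a)] If $0<\lambda\le\lambda'$, then $g_\lambda\le g_{\lambda'}\le(\lambda'/\lambda)^\kappa g_\lambda$.
\item[(b)] If $\lambda\tau\ge\kappa$, then $\int_{\{\er_\cD\le\tau\}}g_\lambda\,d\pi\le(e\lambda\tau/\kappa)^\kappa$.
\item[(c)] For any $h$ and any measurable function $\psi$ of an example with $|\psi|\le1/3$,
\[
\E_{S\sim\cD^n}\left[\frac{\exp\bigl(\sum_{z\in S}\psi(z)\bigr)}{v(S[h])}\right]\le2\bigl(\E_\cD\,e^{\psi}\bigr)^n g_{2n}(h).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Adding examples to $T$ cannot decrease $1/v(T[h])$, which gives the first inequality. For the second, fix $R$ with $v(R)>0$. Let $R_p$ keep each element of $R$ independently with probability $p$, and let $F(p)=\E[1/v(R_p)]$. Differentiating this polynomial and applying (P2) to $R_p$ gives
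\[
pF'(p)=\E\sum_{z\in R_p}\left(\frac1{v(R_p)}-\frac1{v(R_p-z)}\right)\le\kappa F(p).
\]
So $p^{-\kappa}F(p)$ is non-increasing on $(0,1]$, and $1/v(R)\le p^{-\kappa}F(p)$. Take $R=T_{\lambda'}[h]$ and $p=\lambda/\lambda'$. Then $R_p$ is distributed as $T_\lambda[h]$, and the claim follows by taking expectations.

(b) Let $\lambda_0=\kappa/\tau\le\lambda$ and $T=T_{\lambda_0}$. The parts of $T$ inside and outside $E(h)$ are independent, and the former is empty with probability $e^{-\lambda_0\er_\cD(h)}$. Thus, with $0/0=0$,
\[
\int e^{-\lambda_0\er_\cD(h)}g_{\lambda_0}(h)\,d\pi(h)=\E\int\frac{\one\{h\text{ is correct on }T\}}{v(T)}\,d\pi(h)\le1 .
\]
It follows that $\int_{\{\er_\cD\le\tau\}}g_{\lambda_0}\,d\pi\le e^\kappa$. Now apply (a).

(c) Let $\cD'$ have density $e^\psi/\E_\cD e^\psi\le e^{2/3}\le2$ with respect to $\cD$. The left-hand side equals $(\E_\cD e^\psi)^n\,\E[1/v(S'[h])]$ for $S'\sim(\cD')^n$. Let $T'$ be a Poisson process of intensity $n\cD'$. It has at least $n$ points with probability at least $1/2$, since $n$ is a median of the Poisson$(n)$ distribution. By monotonicity, $\E[1/v(S'[h])]\le2\,\E[1/v(T'[h])]$. Finally, $n\cD'\le2n\cD$, so $T'$ can be realized as a part of $T_{2n}$. Hence $\E[1/v(T'[h])]\le g_{2n}(h)$.
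\end{proof}

\subsection{Efficient Hypotheses Have Small Nets}
For $r>0$, call $h$ \emph{$r$-efficient} if
\[
g_{\kappa/r}(h)\cdot\Phi(\er_\cD(h)-r)<\frac14,
\]
with the convention $\infty\cdot0=0$. Both factors are non-increasing in $r$, so an $r$-efficient hypothesis is also efficient at all larger scales. The next lemma is where the logarithms are saved: its bound depends on $\tau$ and $r$ only through their ratio.

\begin{lemma}\label{lem:net}
Let $0<r\le\tau$, and let $A$ be the set of $r$-efficient hypotheses with true error at most $\tau$. There is a set $N\subseteq A$ with $|N|\le2(10e\tau/r)^\kappa$ such that every member of $A$ is within $\rho$-distance $18r$ of a member of $N$.
\end{lemma}

\begin{proof}
Let $\lambda=\kappa/r$ and fix $h\in A$. Draw $T=T_\lambda$, and then draw $h'$ from $\pi$ conditioned on being correct on $T[h]$. The law of $h'$ has density
\[
q(h')=\E\left[\frac{\one\{h'\text{ is correct on }T[h]\}}{v(T[h])}\right]
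\]
with respect to $\pi$. Dropping the indicator gives $q(h')\le g_\lambda(h)$. Moreover, when the indicator is $1$ we have $T[h]\subseteq T[h']$, and so $v(T[h])\ge v(T[h'])$. Therefore
\begin{equation}\label{eq:density}
q(h')\le\min\{g_\lambda(h),\,g_\lambda(h')\}.
\end{equation}

We claim that $h'$ is close to $h$ with probability at least $1/2$. Given $T$, the probability that $h'$ errs on an example $z$ is $1-v(T[h]+z)/v(T[h])$. The Mecke equation for the Poisson process $T[h]$, followed by (P2), yields
\begin{align*}
\lambda\,\E\,\cD\bigl(E(h')\setminus E(h)\bigr)
&=\lambda\,\E\int_{z\notin E(h)}\left(1-\frac{v(T[h]+z)}{v(T[h])}\right)d\cD(z)\\
&=\E\sum_{z\in T[h]}\left(1-\frac{v(T[h])}{v(T[h]-z)}\right)\le\kappa .
\end{align*}
By Markov's inequality, $\cD(E(h')\setminus E(h))\le4r$ with probability at least $3/4$. By the first bound in \eqref{eq:density} and the efficiency of $h$,
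\[
\Pr\bigl(\er_\cD(h')<\er_\cD(h)-r\bigr)\le g_\lambda(h)\,\Phi(\er_\cD(h)-r)<\frac14 .
\]
So with probability at least $1/2$,
\[
\rho(h,h')=2\,\cD\bigl(E(h')\setminus E(h)\bigr)+\er_\cD(h)-\er_\cD(h')\le9r .
\]
The second bound in \eqref{eq:density} now shows that
\[
\int_{\{h':\,\rho(h,h')\le9r\}}g_\lambda\,d\pi\ge\frac12\qquad\text{for every }h\in A.
\]

Consider any subset of $A$ whose pairwise distances exceed $18r$. The balls of radius $9r$ around its members are disjoint and lie in $\{\er_\cD\le10\tau\}$. By Lemma~\ref{lem:weights}(b), the subset has at most $2(10e\tau/r)^\kappa$ members. Take $N$ to be a maximal such subset.
\end{proof}

\subsection{One Scale of True Error}
We can now prove the central estimate. We make no attempt to optimize constants.

\begin{lemma}\label{lem:scale}
Let $0<\delta<1/2$ and $L=\kappa+\ln(1/\delta)$. Let $\tau\ge L/n$ and $\sigma=\sqrt{\tau L/n}$. With probability at least $1-\delta$, the set
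\[
B=\{h:\er_\cD(h)\le\tau,\ |\Delta(h)|>1800\,\sigma\}
\]
is $\delta$-negligible.
\end{lemma}

\begin{proof}
Write $\cH_\tau=\{h:\er_\cD(h)\le\tau\}$ and $r_j=2^{-j}\tau$. Since $\sigma\le\tau$, there is an integer $J\ge0$ with $\sigma\le r_J<2\sigma$. We will use that $4e^{-4L}\le\delta^2/12$, which follows from $\kappa\ge2$.

\medskip\noindent
\textbf{Step 1: assign a depth, an anchor and a weight to each hypothesis.}
For $0\le j\le J$, let $A_j$ be the set of $r_j$-efficient members of $\cH_\tau$. Let $N_j\subseteq A_j$ be the net from Lemma~\ref{lem:net}, so that
\[
|N_j|\le2(10e\,2^j)^\kappa\le e^{4(j+1)L}.
\]
Since $\Phi(t)=0$ for $t\le0$, we have $\cH_\tau=A_0\supseteq A_1\supseteq\dots\supseteq A_J$.

The \emph{depth} $j(h)$ of $h\in\cH_\tau$ is the largest $j\le J$ with $h\in A_j$. Its \emph{anchor} $a(h)$ is the first member of $N_{j(h)}$, in some fixed order, that lies within distance $18r_{j(h)}$ of $h$. Let $t(h)$ be the smallest multiple of $r_J$ that exceeds $\er_\cD(h)$, and define the \emph{weight}
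\[
\omega(h)=\begin{cases}
1/\Phi\bigl(\er_\cD(h)-r_{j(h)}/2\bigr)&\text{if }j(h)<J,\\
1/\Phi(t(h))&\text{if }j(h)=J.
\end{cases}
\]
None of these objects depends on $S$. We claim that
\begin{equation}\label{eq:mass}
\int_{\{j(h)=j\}}\omega\,d\pi\le e^{4(j+1)L}\qquad(0\le j\le J).
\end{equation}
If $j(h)=j<J$, then $h$ is not $r_{j+1}$-efficient, so $\omega(h)\le4g_{\kappa/r_{j+1}}(h)$. Lemma~\ref{lem:weights}(b) then bounds the integral by $4(e2^{j+1})^\kappa$. For $j=J$, note that $t(h)$ takes at most $2^J+1$ values, and that the hypotheses with $t(h)=t$ have mass at most $\Phi(t)$. So the integral is at most $2^J+1$. Both bounds imply \eqref{eq:mass}.

\medskip\noindent
\textbf{Step 2: control the anchors by chaining.}
Let $0\le j\le J$, and let $X$ be a function of an example with $|X|\le1$ and $\E_\cD X^2\le36r_j$. By Bernstein's inequality, except with probability $2e^{-x}$, its average over $S$ is within $\sqrt{72r_jx/n}+2x/n$ of its mean. Take $x=8(j+1)L$. Using $L/n=\sigma^2/\tau\le2^{-j}\sigma$ and $(j+1)2^{-j}\le1$, we obtain
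\begin{equation}\label{eq:bernstein}
\Pr\left(\Bigl|\frac1n\sum_{z\in S}X(z)-\E_\cD X\Bigr|>\eta_j\right)\le2e^{-8(j+1)L},
\qquad\eta_j:=40\sigma\sqrt{(j+1)2^{-j}}.
\end{equation}
Note that $\eta_j\le40\sigma$ and $\sum_j\eta_j\le280\sigma$.

For $j\ge1$, each $h\in N_j$ belongs to $A_{j-1}$, and so has a parent $h'\in N_{j-1}$ with $\rho(h,h')\le36r_j$. Apply \eqref{eq:bernstein} to $X=\one_{E(h)}-\one_{E(h')}$ for each such pair, and to $X=\one_{E(h)}$ for each $h\in N_0$. The total failure probability is at most $\sum_j2e^{-4(j+1)L}\le4e^{-4L}\le\delta/3$. If there is no failure, then summing along parents shows that every anchor has $|\Delta|\le280\sigma$. Writing $\xi(h)=\Delta(h)-\Delta(a(h))$ for the last link, we then have
\begin{equation}\label{eq:event1}
|\Delta(h)|\le|\xi(h)|+280\sigma\qquad\text{for all }h\in\cH_\tau .
\end{equation}

\medskip\noindent
\textbf{Step 3: two averaged bounds on the last link.}
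Define
\[
B_1=\{h\in\cH_\tau:|\xi(h)|>40\sigma\},\qquad
B_2=\{h\in\cH_\tau:|\xi(h)|>r_{j(h)}/4+440\sigma\}.
\]
We show that each of the following inequalities fails with probability at most $\delta/3$:
\begin{equation}\label{eq:event2}
\int_{B_1}\omega\,d\pi\le\frac\delta4,\qquad\qquad\int_{B_2}\frac{d\pi(h)}{v(S[h])}\le\frac\delta4 .
\end{equation}
By Markov's inequality, it suffices to bound the expectation of each integral by $4e^{-4L}$.

Fix $h$ of depth $j$, and let $X=\one_{E(h)}-\one_{E(a(h))}$. Then $\E_\cD X^2\le18r_j$ and $n\xi(h)=n\E_\cD X-\sum_{z\in S}X(z)$. By \eqref{eq:bernstein}, $\Pr(h\in B_1)\le2e^{-8(j+1)L}$. With \eqref{eq:mass} and Fubini's theorem, this bounds the expectation of the first integral by $\sum_j2e^{-4(j+1)L}\le4e^{-4L}$.

In the second integral the integrand depends on $S$, so we use Lemma~\ref{lem:weights}(c). For $s=\pm1/72$ we have
\[
\ln\E_\cD e^{sX}\le s\,\E_\cD X+s^2\,\E_\cD X^2\le s\,\E_\cD X+r_j/288 .
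\]
Applying the lemma to $\psi=sX$ gives $\E\bigl[e^{-sn\xi(h)}/v(S[h])\bigr]\le2e^{nr_j/288}g_{2n}(h)$. If $h\in B_2$, then $e^{-sn\xi(h)}\ge e^{nr_j/288+6n\sigma}$ for one of the two signs. Hence
\[
\E\left[\frac{\one\{h\in B_2\}}{v(S[h])}\right]\le4e^{-6n\sigma}g_{2n}(h).
\]
By Lemma~\ref{lem:weights}(b) and the inequality $\ln(2ey)\le2\sqrt y$,
\[
\int_{\cH_\tau}g_{2n}\,d\pi\le(2en\tau/\kappa)^\kappa\le e^{2\sqrt{n\tau\kappa}}\le e^{2n\sigma}.
\]
The second integral thus has expectation at most $4e^{-4n\sigma}$. This is at most $4e^{-4L}$, because $n\sigma=\sqrt{n\tau L}\ge L$.

From now on we assume \eqref{eq:event1} and \eqref{eq:event2}. They hold together with probability at least $1-\delta$.

\medskip\noindent
\textbf{Step 4: the empirical sublevel sets are large.}
We claim that
\begin{equation}\label{eq:volume}
\Phi_S(t+322\sigma)\ge\Phi(t)/2\qquad\text{for all }t\le\tau .
\end{equation}
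We may assume $\Phi(t)>0$. Suppose first that $t$ is a multiple of $r_J$. In both cases of the definition of $\omega$, every $h$ with $\er_\cD(h)<t$ has $\omega(h)\ge1/\Phi(t)$. By \eqref{eq:event2}, the set $B_1$ therefore takes up at most a $\delta/4$ fraction of $\{\er_\cD<t\}$. By \eqref{eq:event1}, the other members of $\{\er_\cD<t\}$ have training error at most $t+320\sigma$. So $\Phi_S(t+320\sigma)\ge\Phi(t)/2$. For general $t$, round up to a multiple of $r_J$. This adds less than $2\sigma$ and does not exceed $\tau$, which proves \eqref{eq:volume}.

\medskip\noindent
\textbf{Step 5: conclude.}
We bound $1/\Phi_S(\er_S(h))$ for $h\in B$ in two ways. Any hypothesis that is correct on $S[h]$ has training error at most $\er_S(h)$. So we always have
\[
\frac1{\Phi_S(\er_S(h))}\le\frac1{v(S[h])},
\]
and we use this bound on $B_2$.

Now let $h\in B\setminus B_2$ have depth $j$. By \eqref{eq:event1}, we have $h\in B_1$ and
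\[
1800\sigma<|\Delta(h)|\le r_j/4+720\sigma .
\]
Thus $r_j/4>1080\sigma$, and in particular $j<J$. It also follows that
\[
\er_S(h)\ge\er_\cD(h)-r_j/4-720\sigma\ge\bigl(\er_\cD(h)-r_j/2\bigr)+360\sigma .
\]
Applying \eqref{eq:volume} with $t=\er_\cD(h)-r_j/2$ gives $1/\Phi_S(\er_S(h))\le2\omega(h)$.

Combining the two cases with \eqref{eq:event2}, we get
\[
\int_B\frac{d\pi(h)}{\Phi_S(\er_S(h))}\le\frac\delta4+2\cdot\frac\delta4<\delta .
\]
If $\er_S(h)\le s$, then $\Phi_S(\er_S(h))\le\Phi_S(s)$. Hence $\pi(B\cap\{\er_S\le s\})\le\delta\,\Phi_S(s)$ for every $s$.
\end{proof}

\subsection{From One Scale to All Levels}
We use repeatedly that a countable union of $\delta_i$-negligible sets is $(\sum_i\delta_i)$-negligible.

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Let $L=\kappa+\ln(1/\delta)$ and $\theta=\max\{t,L/n\}$. For $i\ge1$, set $\tau_i=2^i\theta$ and $\delta_i=2^{-i}\delta$. Then $\kappa+\ln(1/\delta_i)\le(i+1)L\le n\tau_i$, so Lemma~\ref{lem:scale} applies to each pair $(\tau_i,\delta_i)$. With probability at least $1-\delta$, the union of the resulting sets is $\delta$-negligible.

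Let $h$ lie outside this union and have $\er_S(h)\le t$. Let $i\ge1$ be the least index with $\er_\cD(h)\le\tau_i$. Then
\[
|\Delta(h)|\le1800\sqrt{2^i(i+1)}\,\sqrt{\theta L/n}\le1800\sqrt{2^i(i+1)}\;\theta .
\]
If $i\ge2$, then also $\Delta(h)>\tau_{i-1}-t\ge2^{i-2}\theta$. Together these inequalities bound $i$ by a universal constant. So $|\Delta(h)|=O(\sqrt{\theta L/n})=O(\sqrt{tL/n}+L/n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I=\lceil\log_2n\rceil$. Apply Theorem~\ref{thm:level} at the levels $t_i=2^i/n$ for $i=0,\dots,I$, each with $\delta'=\delta/(I+1)$. With probability at least $1-\delta$, the union of the exceptional sets is $\delta$-negligible. For $h$ outside it, use the least $i$ with $\er_S(h)\le t_i$. The result follows since $t_i\le2\er_S(h)+1/n$ and $d+\ln(1/\delta')=O(\Lambda)$.
\end{proof}

\subsection{Gibbs Posteriors and Empirical Risk Minimization}

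\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
The training error takes finitely many values, so a monotone posterior $Q$ is a mixture of measures $\pi(\cdot\mid\er_S\le s)$. It therefore gives mass at most $\delta'$ to any $\delta'$-negligible set.

Apply Theorem~\ref{thm:main} with confidence parameter $2^{-k}\delta$ for each $k\ge1$, and call the exceptional sets $B^{(k)}$. With probability at least $1-\delta$, every $B^{(k)}$ is $2^{-k}\delta$-negligible. Let $k(h)$ be the least $k$ with $h\notin B^{(k)}$. For every monotone posterior we have $Q(k(h)>k)\le2^{-k}$, and so $\E_Q\,k(h)\le2$. By the Cauchy--Schwarz inequality,
\[
\E_Q|\Delta(h)|\le c\,\E_Q\left[\sqrt{\frac{\er_S(h)(\Lambda+k(h))}{n}}+\frac{\Lambda+k(h)}{n}\right]
\le c\left(\sqrt{\frac{\er_S(Q)(\Lambda+2)}{n}}+\frac{\Lambda+2}{n}\right).
\]
Since $\Lambda\ge1$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
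The set of minimizers has positive mass by (P1), so $\hat h$ is well defined. Let $\tau'=\tau^\star+1/n$ and $x=\ln(6/\delta)$, and fix $h^\star$ with $\er_\cD(h^\star)\le\tau'$. By Bernstein's inequality, with probability at least $1-\delta/3$,
\[
\er_S(\hat h)\le\er_S(h^\star)\le t:=\tau'+\sqrt{2\tau'x/n}+2x/n .
\]
Apply Theorem~\ref{thm:level} at this level $t$ with confidence parameter $\delta/3$. The minimizers form a sublevel set. So when the conclusion of that theorem holds, $\hat h$ falls in the exceptional set with probability at most $\delta/3$. Altogether, with probability at least $1-\delta$,
\[
\er_\cD(\hat h)\le t+c\left(\sqrt{t(d+x)/n}+(d+x)/n\right).
\]
Using $t\le2\tau'+3x/n$ under the square root completes the proof.
\end{proof}

\section{Lower Bounds}

\subsection{The Iterated Logarithm}
\citet{KL26} show that, at some level, one halfspace deviates by an extra factor $\sqrt{\ln\ln n}$. We need half of a sublevel set to do so. To achieve this, we space the support geometrically, so that the worst cell of each low sublevel set carries half of its mass.

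We use the following consequence of the theorem of \citet{DE56}. If $\Gamma_j$ denotes the sum of the first $j$ terms of a sequence of independent standard exponential variables, then
\begin{equation}\label{eq:de}
\frac{1}{\sqrt{2\ln\ln M}}\ \max_{1\le j\le M}\frac{\Gamma_j-j}{\sqrt j}\longrightarrow1\qquad\text{in probability as }M\to\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All points will lie on the first coordinate axis, so we may take $d=1$. Write $(w,b)$ as a positive multiple of $(\cos\varphi,\sin\varphi)$. Under $\pi$, the angle $\varphi$ is uniform on $[0,2\pi)$.

Let $N=n^3$ and $\alpha_k=2^{k-N}$ for $k=1,\dots,N$. The distribution $\cD_n$ gives probability $1/2$ to the positive example $(0,1)$, and probability $1/(2N)$ to each negative example $z_k=(-\tan\alpha_k,-1)$. It is labeled by $\sign(x)$. A halfspace with $\varphi\in(\pi,2\pi)$ errs on the positive example. A halfspace with $\varphi\in[0,\pi]$ is correct on the positive example, and errs on $z_k$ exactly when $\sin(\varphi-\alpha_k)\ge0$, that is, when $\varphi\ge\alpha_k$.

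Generate $S$ from independent uniform variables $Y_1,\dots,Y_n$ on $[0,1]$. The $i$th example is $z_k$ if $Y_i\in(\frac{k-1}{2N},\frac k{2N}]$, and it is the positive example if $Y_i>1/2$. With probability tending to $1$, each label occurs at least $n/4$ times and no $z_k$ occurs twice. Assume this, and let $n$ be large.

Let $Y_{(1)}<\dots<Y_{(n)}$ be the order statistics. Take any $1\le j\le\sqrt n$, and let $z_k$ be the example produced by $Y_{(j+1)}$. The sublevel set $\{\er_S\le j/n\}$ is exactly $\{\varphi\in[0,\alpha_k)\}$. Half of its mass lies in $[\alpha_{k-1},\alpha_k)$, where
\begin{equation}\label{eq:cell}
\er_S(h)=\frac jn\qquad\text{and}\qquad\er_{\cD_n}(h)=\frac{k-1}{2N}\ge Y_{(j)} .
\end{equation}

It remains to choose $j$. The order statistics are jointly distributed as $(\Gamma_j/\Gamma_{n+1})_{j\le n}$, so we realize them in this way. By \eqref{eq:de} with $M=\lfloor\sqrt n\rfloor$, with probability tending to $1$ some $j\le\sqrt n$ has $\Gamma_j\ge j+1.3\sqrt{j\ln\ln n}$. By \eqref{eq:de} with $M=\lceil\ln n\rceil$, with probability tending to $1$ no $j\le\ln n$ has this property. By Chebyshev's inequality, also $n/\Gamma_{n+1}\ge1-n^{-1/3}$ with probability tending to $1$. Since $jn^{-1/3}\le\sqrt j\,n^{-1/12}$, we obtain for large $n$ an index $j\in[\ln n,\sqrt n]$ with
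\[
nY_{(j)}\ge(1-n^{-1/3})\bigl(j+1.3\sqrt{j\ln\ln n}\bigr)\ge j+\sqrt{j\ln\ln n}.
\]
Together with \eqref{eq:cell}, this proves the theorem with $s=j/n$.
\end{proof}

\subsection{The Role of Log-Concavity}
Theorems~\ref{thm:main} and~\ref{thm:level} become false if $\pi$ is only required to have a positive density. For $d\ge2$ and $n>d$, the proof of Theorem 1.2 of \citet{KL26} gives a finitely supported realizable distribution under which, with constant probability, some consistent halfspace has error $\Omega(d\ln(n/d)/n)$. Group the parameters according to how they label the support. There are finitely many groups, and each has nonempty interior. Order the groups by increasing true error, and choose a positive density that gives each group more mass than all earlier groups together. Then, for every sample, more than half of the mass of $\{\er_S=0\}$ lies on a consistent group of largest error. For such a measure the factor $\ln(n/d)$ is paid by most consistent halfspaces.

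\begin{thebibliography}{99}

\bibitem[Audibert and Bousquet(2007)]{AB07}
J.-Y. Audibert and O.~Bousquet.
Combining PAC-Bayesian and generic chaining bounds.
\emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Bousquet et~al.(2020)]{BHMZ20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound.
In \emph{COLT}, 2020.

\bibitem[Catoni(2007)]{Catoni07}
O.~Catoni.
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
Institute of Mathematical Statistics, 2007.

\bibitem[Chen and El~Alaoui(2026)]{CE26}
A.~Y. Chen and A.~El~Alaoui.
How abundant are good interpolators?
arXiv:2606.06469, 2026.

\bibitem[Clarkson and Shor(1989)]{CS89}
K.~L. Clarkson and P.~W. Shor.
Applications of random sampling in computational geometry, II.
\emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Darling and Erd\H{o}s(1956)]{DE56}
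D.~A. Darling and P.~Erd\H{o}s.
A limit theorem for the maximum of normalized sums of independent random variables.
\emph{Duke Mathematical Journal}, 23, 1956.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem[G\"artner and Welzl(2001)]{GW01}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem[Hanneke(2016)]{Hanneke16}
S.~Hanneke.
The optimal sample complexity of PAC learning.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Hanneke et~al.(2024)]{HLZ24}
S.~Hanneke, K.~G. Larsen, and N.~Zhivotovskiy.
Revisiting agnostic PAC learning.
In \emph{FOCS}, 2024.

\bibitem[Haussler(1995)]{Haussler95}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
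\emph{Journal of Combinatorial Theory, Series A}, 69, 1995.

\bibitem[Haussler et~al.(1994)]{HKS94}
D.~Haussler, M.~Kearns, and R.~E. Schapire.
Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension.
\emph{Machine Learning}, 14, 1994.

\bibitem[Haussler et~al.(1996)]{HKST96}
D.~Haussler, M.~Kearns, H.~S. Seung, and N.~Tishby.
Rigorous learning curve bounds from statistical mechanics.
\emph{Machine Learning}, 25, 1996.

\bibitem[Klartag(2023)]{Klartag23}
B.~Klartag.
Logarithmic bounds for isoperimetry and slices of convex sets.
\emph{Ars Inveniendi Analytica}, 2023.

\bibitem[Kontorovich and Larsen(2026)]{KL26}
A.~Kontorovich and K.~G. Larsen.
A fine-grained understanding of uniform convergence for halfspaces.
arXiv:2605.06004, 2026.

\bibitem[Last and Penrose(2017)]{LP17}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

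\bibitem[Li et~al.(2001)]{LLS01}
Y.~Li, P.~M. Long, and A.~Srinivasan.
Improved bounds on the sample complexity of learning.
\emph{Journal of Computer and System Sciences}, 62, 2001.

\bibitem[Lov\'asz and Vempala(2007)]{LV07}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[Mathiasen et~al.(2026)]{MQZ26}
M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy.
An optimal agnostic PAC algorithm.
arXiv:2608.06363, 2026.

\bibitem[McAllester(1999)]{McAllester99}
D.~A. McAllester.
Some PAC-Bayesian theorems.
\emph{Machine Learning}, 37, 1999.

\bibitem[Pr\'ekopa(1973)]{Prekopa73}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum}, 34, 1973.

\bibitem[Seung et~al.(1992)]{SST92}
H.~S. Seung, H.~Sompolinsky, and N.~Tishby.
Statistical mechanics of learning from examples.
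\emph{Physical Review A}, 45, 1992.

\bibitem[Theisen et~al.(2021)]{TKM21}
R.~Theisen, J.~M. Klusowski, and M.~W. Mahoney.
Good classifiers are abundant in the interpolating regime.
In \emph{AISTATS}, 2021.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16, 1971.

\end{thebibliography}

\end{document}
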